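\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\allowdisplaybreaks

\begin{document}

\title{Classification of spatial extreme events via the limit shapes of excursion sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
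High exceedances of environmental fields tend to occupy smaller regions as the threshold rises. The rate of shrinkage is measured by a \emph{scaling index} $\beta$, which equals $0$ or $1/2$ in the standard smooth models but has been estimated near $1$ for precipitation. In this work, we determine which positive indices and which limit shapes are possible for smooth stationary fields. The results cover all kernel averages of stationary random measures that have finite variance and an unbounded, continuous upper tail. No model, mixing condition or marginal domain of attraction is assumed.
First, we prove that the limits of rescaled excursion sets with index $\beta>0$ are exactly the superlevel sets of an explicit family of random polynomials of degree at most $1/\beta$. Consequently, a non-degenerate limit has $\beta\le1/2$, and for $\beta>1/4$ it is a mixture of the limits of Gaussian fields. The smoothness required, more than $1/\beta$ derivatives, is optimal.
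Second, for margins of Weibull type, we link the perimeter of excursion sets to joint tail decay rates. The index is $1/2$ unless the Ledford--Tawn coefficient is flat at the origin, and the perimeter constant is an explicit function of the conditional extremes slope.
\end{abstract}

\section{Introduction}

\subsection{Background on the size and shape of high excursion sets}

The damage caused by a storm or a heatwave depends on its footprint as well as its intensity. In many data sets the footprint contracts as the intensity grows \citep{WT22}, a feature that threshold-stable models cannot reproduce. \citet{CDO24,CDO25} and \citet{CDO26} proposed to magnify the region of exceedance until it stabilises, and to use the rate of magnification as a measure of extremal dependence. To extrapolate with such a limit, one needs to know what it can be. For maxima, the corresponding question is answered by the extremal types theorem. Here we answer it for the excursion sets of smooth fields.

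Let $X$ be a random field on $\R^2$, let $F$ be the distribution function of $X(0)$, and write $\bar F(u)=\PP(X(0)\ge u)$ and $H=-\ln\bar F$. We use the following basic assumption.
\begin{enumerate}[label=($\mathcal{A}$0),leftmargin=*]
\item\label{A0} The field $X$ is stationary with continuous paths, and $\E[X(0)_+^2]<\infty$. The function $\bar F$ is positive everywhere and continuous on some half-line $[u_0,\infty)$.
\end{enumerate}
For $p\in(0,1)$, put $u_p=F^{-1}(p)$, $x_p=-\ln(1-p)$ and
\[
E_p^X=\{s\in\R^2:X(s)\ge u_p\}.
\]
Probabilities and expectations given $X(0)\ge u$ are denoted by $\PP_u$ and $\E_u$, and $m(u)=\E_u[X(0)]$. The closed disc of radius $r$ about the origin is $B_r$.

\begin{definition}[Measures of spatial extent]
The \emph{lower extremal range} (LER) is the distance $R^{(p)}$ from the origin to the complement of $E_p^X$, considered under $\PP_{u_p}$. The \emph{half-perimeter density} $C_1^*(E_p^X)$ is half the mean length of $\partial E_p^X$ per unit area, and the \emph{area density} is $C_2^*(E_p^X)=\bar F(u_p)$.
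\end{definition}

For a range of models, \citet{CDO26} show that
\begin{equation}\label{eq:ratio}
\frac{C_1^*(E_p^X)}{C_2^*(E_p^X)}\sim c_X\,x_p^{\beta},\qquad p\to1,
\end{equation}
with $c_X\in(0,\infty)$. All nine entries of their Table~1 have $\beta=0$ or $\beta=1/2$. Their estimates for French precipitation, on the other hand, lie between $0.88$ and $1.65$.

\subsection{Domain scaling and smoothness in the tail}

The existence of a limit shape is expressed as follows.
\begin{enumerate}[label=($\mathcal{A}$1),leftmargin=*]
\item\label{A1} There is a scaling function $\sigma>0$ such that $x\mapsto\sigma(1-e^{-x})$ is regularly varying with index $\beta$ and, under $\PP_{u_p}$, the set $\sigma(p)E_p^X$ converges in distribution in the Fell topology to a random closed set $\tilde E$ as $p\to1$. Moreover,
\begin{equation}\label{eq:interior}
\lim_{r\downarrow0}\,\limsup_{p\to1}\,\PP_{u_p}\bigl(\sigma(p)R^{(p)}\le r\bigr)=0.
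\end{equation}
\end{enumerate}
We call $\beta$ the \emph{scaling index}. Condition \eqref{eq:interior} rules out a magnification that is too slow. One that is too fast gives $\tilde E=\R^2$ almost surely, and we call this limit \emph{degenerate}. Assumption~\ref{A1} follows from the hypotheses of Corollary~1 in \citet{CDO26}, under which the indices in \ref{A1} and \eqref{eq:ratio} agree.

Limit shapes have so far been found one family at a time. High peaks of smooth Gaussian fields are parabolic \citep{KS59,Nosko69}; see \citet{CHS26} for recent refinements. \citet{Cao99} treats $\chi^2$, $t$ and $F$ fields. Infinitely divisible fields are studied by \citet{AST13} for regularly varying L\'evy measures and by \citet{RJ17} for convolution equivalent ones. The general theory of \citet{Albin90}, and the domain-scaled regular variation of \citet{Strokorb26}, take a limit of the rescaled process as their starting point. We know of no earlier classification of the pairs $(\beta,\tilde E)$.

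Smoothness of the paths alone does not limit the rate of shrinkage (see Section~\ref{sec:counter}). What matters is that the derivatives have no heavier tail than the field. For $\kappa>0$, let $N=\lceil\kappa\rceil-1$. Let $\|g\|_\kappa$ be the largest of the suprema over $B_1$ of the operator norms of $\nabla^jg$, $0\le j\le N$, and the H\"older constant of $\nabla^Ng$ on $B_1$ with exponent $\kappa-N$. We say that $X$ is \emph{tail smooth of order} $\kappa$ if the following holds.
\begin{enumerate}[label=($\mathcal{A}$2),leftmargin=*]
\item\label{A2} The variable $D=\|X\|_\kappa$ is finite, and there is $\lambda\ge1$ such that, for all large $u$,
\[
\E[(D-\lambda u)_+]\le\lambda\,\E[(X(0)-u)_+].
\]
\end{enumerate}
This compares two univariate laws. It holds if $\PP(D>\lambda' u)\le\lambda'\bar F(u)$ for some $\lambda'$ and all large $u$, and each order implies all lower orders. It is automatic for a smooth local average of any non-negative stationary quantity, whatever the dependence structure of that quantity (Proposition~\ref{prop:examples}).

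\subsection{Structure of the paper}

Section~\ref{sec:theory} contains the classification, together with examples that show its scope and its sharpness. In Section~\ref{sec:perimeter} we drop Assumption~\ref{A1}, work with the perimeter directly, and relate it to the usual coefficients of asymptotic independence. Section~\ref{sec:rain} returns to the precipitation estimates, and Section~\ref{sec:conclusion} lists what remains open.

\section{Limit sets and the scaling index}\label{sec:theory}

\subsection{The classification}

For a polynomial $Q$ on $\R^2$, let $V_Q$ be the orthogonal complement of the space of directions along which $Q$ is constant.

\begin{definition}[Polynomial excursion set]\label{def:poly}
A polynomial $Q$ is \emph{admissible} if $\cZ(Q):=\int_{V_Q}e^{Q(z)}\,dz<\infty$, where $dz$ is Lebesgue measure on $V_Q$, or a unit mass if $V_Q=\{0\}$. Let $Q$ be a random admissible polynomial. Given $Q$, let $S$ have density $e^Q/\cZ(Q)$ on $V_Q$, and let $T$ be standard exponential and independent of $(Q,S)$. We put
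\[
\cE(Q)=\{s\in\R^2:\ T+Q(S+s)-Q(S)\ge0\}.
\]
\end{definition}

Constants, to which we assign degree $0$, give the whole plane. Every admissible polynomial has even degree, because a leading form of odd degree is positive on an open cone.

\begin{theorem}\label{thm:main}
Suppose that $X$ satisfies \ref{A0} and \ref{A1} with $\beta>0$, and is tail smooth of some order $\kappa>1/\beta$. Then $\tilde E$ has the law of $\cE(Q)$ for a random admissible polynomial $Q$ of degree less than $\kappa$.
\end{theorem}

The proof is given in Section~\ref{sec:proofs} of the Supplementary Material. Only the sets are assumed to converge. The margin need not belong to any domain of attraction, and so the rescaled field need not converge. We deal with this by selecting levels at which $u^q\bar F(u)$ is maximal, as in the Wiman--Valiron theory of entire functions \citep{Hayman74}, and then randomising the threshold near those levels. The exponential variable $T$ is produced by this randomisation.

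The next result shows that there is no further constraint, even when the smoothing kernel is prescribed. Random measures are non-negative, and $(k*\xi)(s)=\int k(s-v)\,\xi(dv)$.

\begin{theorem}[Classification]\label{thm:class}
Let $\beta>0$, and let $k\ge0$ be a non-zero $C^\infty$ function with compact support. For a random closed set $\tilde E$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Some field that is tail smooth of every order satisfies \ref{A0} and \ref{A1} with index $\beta$ and limit $\tilde E$.
\item For some stationary random measure $\xi$, the field $k*\xi$ satisfies \ref{A0} and \ref{A1} with index $\beta$ and limit $\tilde E$.
\item $\tilde E$ has the law of $\cE(Q)$ for a random admissible polynomial $Q$ of degree at most $1/\beta$.
\end{enumerate}
\end{theorem}

Table~\ref{tab:types} lists the resulting ranges. The first two need only finitely many derivatives.

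\begin{table}[ht]\centering
\begin{tabular}{|c|c|l|}
\hline
Scaling index & Largest degree & Realisations of the limit set\\ \hline\hline
$\beta>1/2$ & $0$ & the plane only\\
$1/4<\beta\le1/2$ & $2$ & the plane, strips and ellipses\\
$1/6<\beta\le1/4$ & $4$ & the above, and regions bounded by quartic curves\\
$1/(2j+2)<\beta\le1/(2j)$ & $2j$ & regions bounded by curves of degree at most $2j$\\ \hline
\end{tabular}
\caption{Limit sets of fields that are tail smooth of every order.}\label{tab:types}
\end{table}

\begin{corollary}\label{cor:main}
Suppose that $X$ satisfies \ref{A0} and \ref{A1}.
\begin{enumerate}[label=(\roman*)]
\item If $X$ is tail smooth of order $\kappa\le2$ and $\tilde E$ is non-degenerate, then $\beta\le1/\kappa$. In particular, order $2$ gives $\beta\le1/2$.
\item If $X$ is tail smooth of order $4$ and $\beta>1/4$, then $\tilde E$ has the law of
\begin{equation}\label{eq:gauss}
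\{s:\ T+Z\cdot s-\tfrac12s^\top As\ge0\},
\end{equation}
where $A$ is a random positive semidefinite matrix, $Z$ is $N(0,A)$ given $A$, and $T$ is standard exponential and independent of $(A,Z)$.
\end{enumerate}
\end{corollary}

For fixed $A$, the set \eqref{eq:gauss} is the classical limit for a Gaussian field whose gradient has covariance proportional to $A$. Thus the conditional law of the slope $Z$ is Gaussian whether or not $X$ is built from Gaussian variables.

\begin{remark}
The sets $E_p^X$ are unchanged by continuous, strictly increasing transformations of $X$. It is therefore enough, here and in Section~\ref{sec:perimeter}, that one such transformation of $X$ satisfies the hypotheses.
\end{remark}

\begin{remark}
The process in Definition~\ref{def:poly} is the logarithm of the tail process of a moving maximum in the sense of \citet{Smith90}, with storm profile $e^Q/\cZ(Q)$. Our proof passes through the time-change formula of \citet{BS09}. The link between integrable spectral functions and moving maxima is known \citep{DK17}, and the work here is to show that the spectral functions are polynomial and that this forces integrability. For quadratic $Q$ with a deterministic Hessian, the normality of $Z$ is closely related to a theorem of \citet{EK16}.
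\end{remark}

\subsection{Examples where tail smoothness holds}\label{sec:examples}

\begin{proposition}\label{prop:examples}
The following stationary fields are tail smooth of order $\kappa$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Kernel averages.} $X=k*\xi$, where $\xi$ is any stationary random measure with finite intensity. The kernel $k$ is either Gaussian, or non-negative, non-zero and compactly supported with $\sup_s\|k(s+\cdot)\|_\kappa<\infty$.
\item \textbf{Band-limited fields.} $X$ is continuous and square integrable, its spectral measure has compact support, and $\PP(X(0)\le-u)=O(\bar F(u))$.
\item \textbf{Gaussian-type fields.} For a standard stationary Gaussian field $W$ with $\|W\|_\kappa<\infty$: the field $W$, the standardised chi-squared fields built from $W$, the scale mixtures $\Lambda W$ with $\Lambda>0$, and the location mixtures $\Lambda+W$ with $\Lambda$ bounded below. Here $\Lambda$ is independent of $W$ and otherwise arbitrary.
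\end{enumerate}
\end{proposition}

The verification is in Section~\ref{sec:calc} of the Supplementary Material. Class (i) includes shot noise fields with non-negative marks over arbitrary stationary point processes, moving averages of non-negative L\'evy noise, and local averages of multifractal measures.

\subsection{Examples where the conclusions fail}\label{sec:counter}

\textit{Kernels with a cusp:} The strict inequality $\kappa>1/\beta$ in Theorem~\ref{thm:main} cannot be relaxed. At $\kappa=1/\beta$ every smooth star-shaped set appears, algebraic or not.

\begin{proposition}\label{prop:cusp}
Let $\beta>0$ and $K=\{\gamma_K\le1\}$, where $\gamma_K$ is positively homogeneous of degree one, and is positive and $C^\infty$ away from the origin. There is a kernel average, tail smooth of order $1/\beta$, that satisfies \ref{A0}, \eqref{eq:ratio} and \ref{A1} with $\sigma(p)=x_p^\beta$ and
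\[
\tilde E=\Gamma^{\beta}(K-U).
\]
Here $\Gamma$ is a gamma variable with shape $1+2\beta$ and unit scale, and $U$ is uniform on $K$ and independent of $\Gamma$.
\end{proposition}

The construction is in Section~\ref{sec:calcbis} of the Supplementary Material. It shows that the bound in Corollary~\ref{cor:main}(i) is attained, and it gives a model for every index above $1/2$.
\smallskip

\textit{Student random fields:} The Student field with $\nu\ge3$ degrees of freedom, whose denominator varies in space, has smooth paths. Yet $C_1^*/C_2^*$ is of order $(1-p)^{-1/\nu}$ \citep[Section~2.3]{CDO26}, which exceeds every power of $x_p$. By Theorem~\ref{thm:perimeter} below, this field is not tail smooth of order $2$.

\section{The perimeter and joint tail decay rates}\label{sec:perimeter}

Estimation of $\beta$ can be based on \eqref{eq:ratio}, which makes sense without a limit set. In this section we replace \ref{A1} by a regularity condition.
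\begin{enumerate}[label=($\mathcal{A}$3),leftmargin=*]
\item\label{A3} The paths of $X$ are $C^2$, and every large $u$ is almost surely a regular value of $X$. For large $u$, the function $H$ has a continuous positive derivative $h$, the hazard rate.
\end{enumerate}

\begin{theorem}\label{thm:perimeter}
Suppose that $X$ satisfies \ref{A0} and \ref{A3}, and is tail smooth of order $2$. Then, for all $p$ close to $1$,
\begin{equation}\label{eq:pointwise}
\frac{C_1^*(E_p^X)}{C_2^*(E_p^X)}\le\frac\pi2\sqrt{\lambda\,h(u_p)\,m(u_p)}.
\end{equation}
Moreover, with $p=1-e^{-x}$,
\[
\int^\infty\left(\frac{C_2^*(E_p^X)}{C_1^*(E_p^X)}\right)^2dx=\infty .
\]
In particular, \eqref{eq:ratio} can hold only with $\beta\le1/2$.
\end{theorem}

Inequality \eqref{eq:pointwise} rests on a balance between squared slope and curvature that is familiar in turbulence from the identity of \citet{PC93}.

We next ask when the value $1/2$ is attained. The answer involves two standard measures of dependence at a \emph{fixed} lag $s$. The first is the coefficient of \citet{LT96}, which we take as an upper limit so that it always exists:
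\[
\eta(s)=\limsup_{u\to\infty}\frac{\ln\bar F(u)}{\ln\PP(X(0)\ge u,\,X(s)\ge u)},
\qquad
\omega(e)=\limsup_{r\downarrow0}\frac{1-\eta(re)}{r^2},\quad e\in\mathbb S^1 .
\]
The second comes from the conditional extremes model \citep{HT04,WT22}. We say that $X$ has \emph{conditional slope} $\alpha$ if, for every $s$ near the origin, $H(X(s))/H(u)$ converges in $\PP_u$-probability to a constant $\alpha(s)$. Below, $de$ is arc length on the unit circle $\mathbb S^1$.

\begin{theorem}\label{thm:tails}
Suppose that $X$ satisfies \ref{A0} and \ref{A3}, is tail smooth of some order $\kappa>2$, and has a margin of Weibull type, that is, $uh(u)/H(u)\to\rho\in(0,\infty)$.
\begin{enumerate}[label=(\roman*)]
\item We have
\[
\liminf_{p\to1}\frac{C_1^*(E_p^X)}{C_2^*(E_p^X)\sqrt{x_p}}\ge\frac1{2\sqrt\pi}\int_{\mathbb S^1}\sqrt{\omega(e)}\,de .
\]
Either $C_1^*(E_p^X)/C_2^*(E_p^X)\asymp x_p^{1/2}$, or $1-\eta(re)=o(r^2)$ in every direction $e$.
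\item If $X$ has conditional slope $\alpha$, then $\alpha(s)=1-s^\top\Sigma s+o(\|s\|^2)$ for a positive semidefinite matrix $\Sigma$, and
\begin{equation}\label{eq:constant}
\lim_{p\to1}\frac{C_1^*(E_p^X)}{C_2^*(E_p^X)\sqrt{x_p}}=\frac1{4\sqrt\pi}\int_{\mathbb S^1}\sqrt{e^\top\Sigma e}\,de=:c_X .
\end{equation}
\item If in addition $\Sigma$ is positive definite, then \ref{A1} holds with $\sigma(p)=x_p^{1/2}$ and $\tilde E=\cE(Q)$, where $Q(s)=-s^\top\Sigma s$.
\end{enumerate}
\end{theorem}

Formula \eqref{eq:constant} contains all four constants with $\beta=1/2$ in Table~1 of \citet{CDO26}, which were obtained there from the Gaussian kinematic formula. Let $W$ be isotropic with correlation function $\varrho$ and second spectral moment $\lambda_2$. Gaussian and chi-squared fields have $\alpha=\varrho^2$ near the origin, so $\Sigma=\lambda_2I$ and $c_X=\sqrt{\pi\lambda_2}/2$. The Laplace field has $\alpha=\varrho$, which divides this constant by $\sqrt2$. Under affine anisotropy, the integral becomes the perimeter of an ellipse. The Gaussian field has $\eta=(1+\varrho)/2$ and attains equality in (i), so the constant there is optimal.

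\begin{remark}[The law of the LER]
\citet{CDO26} ask for a response distribution to use in regression on the LER. In case (iii) with $\Sigma=\gamma I$, the distance from the origin to the complement of $\tilde E$ exceeds $r$ with probability
\[
\PP\bigl(T>\gamma(\|S\|+r)^2-\gamma\|S\|^2\bigr)=\int_0^\infty2\gamma v\,e^{-\gamma(v+r)^2}\,dv .
\]
Its density is therefore $4c_X\{1-\Phi(\sqrt{8/\pi}\,c_Xr)\}$, $r>0$, where $\Phi$ is the standard normal distribution function. This one scale family serves for all such fields.
\end{remark}

\section{Application to the precipitation estimates}\label{sec:rain}

Precipitation is non-negative, so any smooth local average of a stationary rainfall field falls under Proposition~\ref{prop:examples}(i). If the average satisfies \ref{A0}, it cannot have a non-degenerate limit with an index between $0.88$ and $1.65$. By Corollary~\ref{cor:main}(i), such an index requires the order of tail smoothness to be at most $1/\beta$, which ranges from about $0.6$ to about $1.1$. Read as limits, the estimates of \citet{CDO26} would therefore measure the roughness of extreme rain cells.

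They may instead reflect the finite thresholds used, since intermittency alone can produce values of this size. Let $X=I(W_1^2+W_2^2)$, where $W_1,W_2$ are independent copies of a smooth isotropic Gaussian field and $I$ is an independent indicator of rain with $\PP(I=1)=w$. For $W_1^2+W_2^2$, the ratio in \eqref{eq:ratio} equals $c_X\sqrt{x_p}$ exactly. For $X$ and $1-p<w$, it equals $c_X\sqrt{x_p+\ln w}$. With $w=1/5$, the slope of its logarithm against $\ln x_p$, between $p=0.9$ and $p=0.999$, is
\[
\frac{\ln(\ln200/\ln2)}{2\ln3}\approx0.93,
\]
although $\beta=1/2$. We have not reanalysed the data, which are discretised and non-stationary, and we do not decide between the two readings. The choice matters for extrapolation, because under the second one the fitted power law eventually understates the extent of rare events.

\section{Conclusion}\label{sec:conclusion}

For smooth fields, a positive scaling index restricts the shape of extreme events as well as describing their size. The limit sets are polynomial, and their degree is at most $1/\beta$. The value $1/2$ is the largest index possible, and it is attained under a mild condition on joint tail decay when the margin is of Weibull type.

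Our classification does not cover $\beta\le0$. For fields with only $1/\beta$ derivatives or fewer, Proposition~\ref{prop:cusp} shows that many more limits occur, and we have not described them all. On the statistical side, Corollary~\ref{cor:main}(ii) suggests a check that uses shapes: when $\beta$ is estimated above $1/4$, high excursions that are far from elliptical indicate that the field is rough or that the limit has not been reached. Turning this into a test with controlled level is left for future work.

\section*{Supplementary Material}
Section~\ref{sec:proofs} proves Theorems~\ref{thm:main}--\ref{thm:tails} and Corollary~\ref{cor:main}. Sections~\ref{sec:calc} and~\ref{sec:calcbis} prove Propositions~\ref{prop:examples} and~\ref{prop:cusp}.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theHequation}{S.\arabic{equation}}
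\renewcommand{\thelemma}{S.\arabic{lemma}}

\section*{\large Supplementary Material of ``Classification of spatial extreme events via the limit shapes of excursion sets''}

\section{Proofs}\label{sec:proofs}

The space $C(\R^2)$ carries the topology of locally uniform convergence. For $y\in C(\R^2)$ and $t\in\R^2$, put $\theta_ty=y(\cdot+t)-y(t)$. Then $\theta_t\theta_{t'}=\theta_{t+t'}$. We use two consequences of \ref{A2}. For large $u$ and any event $\mathcal B$,
\begin{equation}\label{eq:D}
\E[D;\mathcal B]\le\lambda u\,\PP(\mathcal B)+\lambda\,\E[(X(0)-u)_+],
\qquad
\PP(D>2\lambda u)\le\frac{\E[(X(0)-u)_+]}{u}.
\end{equation}
In particular, $\E_u[D]\le\lambda m(u)$.

\begin{lemma}\label{lem:sets}
Suppose that $Y_n\to T+\Theta$ in distribution in $C(\R^2)$, where $\Theta(0)=0$ and $T$ is standard exponential and independent of $\Theta$. Then $\{Y_n\ge0\}\to\{T+\Theta\ge0\}$ in distribution in the Fell topology, and $\lim_{r\downarrow0}\liminf_n\PP(\min_{B_r}Y_n>0)=1$.
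\end{lemma}

\begin{proof}
The map $y\mapsto\{y\ge0\}$ is continuous at every $y$ for which $\{y\ge0\}$ is the closure of $\{y>0\}$, that is, for which $0$ is not a local maximum value. A function has only countably many local maximum values, since each is its maximum over a disc with rational centre and radius. So $-T$ is almost surely not such a value of $\Theta$, and the continuous mapping theorem applies. The last claim follows from $T>0$ and the portmanteau theorem.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $\mathcal P$ be the space of polynomials of degree at most $N$ that vanish at the origin. Let $\Theta$ be a random element of $\mathcal P$ such that
\begin{equation}\label{eq:tc}
\E\bigl[e^{\Theta(t)}g(\theta_t\Theta)\bigr]=\E[g(\Theta)]
\end{equation}
for all $t\in\R^2$ and all measurable $g\ge0$. Then $\Theta$ is almost surely admissible. If $S$ has conditional density $e^\Theta/\cZ(\Theta)$ on $V_\Theta$, then $\theta_S\Theta$ has the law of $\Theta$.
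\end{lemma}

\begin{proof}
\emph{Reduction to a fixed subspace.} For $P\in\mathcal P$, let $L(P)=\{t:t\cdot\nabla P\text{ is constant}\}$. This is a linear subspace, and $L(\theta_tP)=L(P)$. Multiplying $g$ by functions of $L$ shows that \eqref{eq:tc} holds under almost every conditional law given $L(\Theta)$. One obtains this first for rational $t$ and a countable determining family of continuous $g$ with compact support, and then for all $t$ by continuity. We may thus assume that $L(\Theta)=L$ is deterministic.

For $t\in L$ we have $\Theta(s+t)=\Theta(s)+\Theta(t)$, so $\theta_t\Theta=\Theta$. Then \eqref{eq:tc} gives $e^{\Theta(t)}=1$ almost surely. Hence $\Theta$ is constant along $L$, and $V_\Theta=V:=L^\perp$. If $V=\{0\}$, then $\Theta=0$ and we are done. Assume now that $V\ne\{0\}$, so that $N\ge2$.

\emph{Orbits leave bounded sets.} Let $P\in\mathcal P$, and suppose that the sequence $\theta_{t_n}P$ is bounded. We claim that $t_n$ stays within bounded distance of $L(P)$. Write $P=P_1+\dots+P_N$ in homogeneous parts, and put
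\[
L_i=\{t:t\cdot\nabla P_j=0\text{ for all }j>i\},
\]
so that $L_N=\R^2$ and $L_1=L(P)$. Suppose that $t_n$ is within bounded distance of $L_i$, where $i\ge2$. Replace $t_n$ by its projection on $L_i$. This keeps $\theta_{t_n}P$ bounded, because $(t,P)\mapsto\theta_tP$ is a continuous group action. Translation by $t_n$ now fixes $P_j$ for $j>i$, so the part of degree $i-1$ of $\theta_{t_n}P$ is $P_{i-1}+t_n\cdot\nabla P_i$. Thus $t_n\cdot\nabla P_i$ is bounded. The linear map $t\mapsto t\cdot\nabla P_i$ on $L_i$ has kernel $L_{i-1}$, so $t_n$ is within bounded distance of $L_{i-1}$. The claim follows by induction.

\emph{Integrability.} Fix a norm on $\mathcal P$ and $a,b>0$. For $P$ with $L(P)=L$, the quantity $I(P)=\int_V\one\{\|\theta_tP\|\le a\}\,dt$ is finite by the claim, and it is invariant under $\theta_t$, $t\in V$. Apply \eqref{eq:tc} with $g(P)=\one\{\|\theta_{-t}P\|\le a,\ I(P)\le b\}$, and integrate over $t\in V$. This gives
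\[
\E\bigl[\cZ(\Theta);\ \|\Theta\|\le a,\ I(\Theta)\le b\bigr]=\E\bigl[I(\Theta);\ I(\Theta)\le b\bigr]\le b .
\]
Letting $b\to\infty$ and then $a\to\infty$, we see that $\cZ(\Theta)<\infty$ almost surely.

\emph{Re-rooting.} For $t\in V$ we have $1/\cZ(\Theta)=e^{(\theta_t\Theta)(-t)}/\cZ(\theta_t\Theta)$. By \eqref{eq:tc},
\[
\E[g(\theta_S\Theta)]=\int_V\E\left[\frac{e^{\Theta(t)}g(\theta_t\Theta)}{\cZ(\Theta)}\right]dt
=\int_V\E\left[\frac{e^{\Theta(-t)}g(\Theta)}{\cZ(\Theta)}\right]dt=\E[g(\Theta)].\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:levels}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $\tilde E$ is non-degenerate. Then there are $u_n\to\infty$ and $q_n\to\infty$ such that
\begin{equation}\label{eq:peak}
\bar F(u)\le\bar F(u_n)\,(u/u_n)^{-q_n}\quad\text{for all }u>0,
\qquad\text{and}\qquad
H(u_n)\ge\frac{q_n}{(\log_2q_n)^2}.
\end{equation}
\end{lemma}

\begin{proof}
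\emph{All moments of $X(0)_+$ are finite.} Since $\tilde E$ is closed and non-degenerate, there are $s\in\R^2$ and $\delta>0$ with $\PP(s\notin\tilde E)>3\delta$. The closed sets that miss $s$ form an open set in the Fell topology. Hence $\PP_{u_p}(X(s/\sigma(p))<u_p)\ge3\delta$ for $p$ close to $1$.

Define $\epsilon$ by $1-e^{-\epsilon}=\delta$, and put $p_j=1-e^{-j\epsilon}$ and $w_j=u_{p_j}$. For large $j$ we have $\PP_{w_j}(X(0)<w_{j+1})=\delta$, and therefore
\[
2\delta\le\PP_{w_j}\bigl(D\,\|s/\sigma(p_j)\|^{\kappa\wedge1}\ge w_{j+1}-w_j\bigr)
\le\frac{\lambda\,m(w_j)\,\|s/\sigma(p_j)\|^{\kappa\wedge1}}{w_{j+1}-w_j}.
\]
Since $\sigma(p_j)\to\infty$ and $m(w_j)\le\sum_{i\ge0}e^{-i\epsilon}w_{j+i+1}$, it follows that
\begin{equation}\label{eq:incr}
w_{j+1}-w_j=o\Bigl(\sum_{i\ge0}e^{-i\epsilon}w_{j+i+1}\Bigr).
\end{equation}
The second moment in \ref{A0} gives $w_j=O(e^{j\epsilon/2})$.

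Fix $\gamma\in(0,1/2)$ and $\zeta>0$, and let $g_j=e^{\gamma j\epsilon}+\zeta e^{3j\epsilon/4}$. Then $g_{j+1}-g_j\ge(e^{\gamma\epsilon}-1)g_j$ and $\sum_ie^{-i\epsilon}g_{j+i+1}\le Cg_j$, where $C$ depends only on $\epsilon$. Choose $J$, independently of $\zeta$, such that $w_J>0$ and, for $j\ge J$, the left side of \eqref{eq:incr} is at most $(e^{\gamma\epsilon}-1)/(2C)$ times the sum on the right. The ratio $w_j/g_j$ tends to zero, so it attains a maximum $a>0$ over $j\ge J$. If this maximum were attained at $j+1>J$, we would have
\[
a(e^{\gamma\epsilon}-1)g_j\le a(g_{j+1}-g_j)\le w_{j+1}-w_j\le\tfrac12a(e^{\gamma\epsilon}-1)g_j,
\]
which is impossible. So $w_j\le w_Jg_j/g_J$ for $j\ge J$. Letting $\zeta\downarrow0$ gives $w_j=O(e^{\gamma j\epsilon})$. As $\gamma$ is arbitrarily small, $X(0)_+$ has moments of all orders.

\emph{Choice of levels.} For an integer $j\ge1$, the function $u^{2^j}\bar F(u)$ on $[0,\infty)$ is upper semicontinuous and vanishes at $0$ and at infinity. Let $v_j$ be a point where it is maximal. Since $\bar F$ is everywhere positive, $v_j\to\infty$. Comparing the values of this function at $v_j$ and $v_{j+1}$ gives
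\[
\ln v_{j+1}-\ln v_j\le2^{-j}\{H(v_{j+1})-H(v_j)\}\le2^{-j}H(v_{j+1}).
\]
Hence $\sum_j2^{-j}H(v_j)=\infty$, and so $H(v_j)\ge2^j/j^2$ for infinitely many $j$. Take $(u_n,q_n)=(v_j,2^j)$ along these $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\tilde E$ is degenerate, take $Q=0$. Otherwise take $u_n,q_n$ from Lemma~\ref{lem:levels}, and put $x_n=H(u_n)$ and $\sigma_n=\sigma(1-e^{-x_n})$. We have $q_n\le x_n^{1+o(1)}$, $\sigma_n=x_n^{\beta+o(1)}$ and $\kappa\beta>1$. Hence
\begin{equation}\label{eq:small}
q_n\sigma_n^{-\kappa}\to0 .
\end{equation}
Choose $1\le\ell_n\to\infty$ so slowly that $e^{\ell_n^2}=o(\min(q_n,x_n))$.

\emph{Step 1: a random threshold.} For $v\in\R$, put
\[
u_{n,v}=u_ne^{v/q_n},\qquad Y_{n,v}(s)=q_n\left(\frac{X(s/\sigma_n)}{u_{n,v}}-1\right).
\]
By \eqref{eq:peak}, $\Delta_n(v):=H(u_{n,v})-x_n-v\ge0$. Define a measure on $C(\R^2)$ by
\[
\nu_n=\frac1{z_n}\int_\R e^{v-|v|/\ell_n}\,\PP(Y_{n,v}\in\cdot)\,dv,
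\qquad
z_n=\int_\R e^{v-|v|/\ell_n}\bar F(u_{n,v})\,dv .
\]
The constant $z_n$ is finite because $\Delta_n\ge0$. Integrating over $v\le0$ shows that $z_n\ge\bar F(u_n)/2$. The measure $\nu_n$ is invariant under translations of $\R^2$, and its restriction to $\{y(0)\ge0\}$ is a probability measure. This restriction is the law of $Y_n:=Y_{n,\tau}$, where $\tau$ has density
\[
z_n^{-1}e^{v-|v|/\ell_n}\bar F(u_{n,v})\le2e^{-|v|/\ell_n-\Delta_n(v)},
\]
and, given $\tau$, the field $X$ has law $\PP_{U_n}$ with $U_n=u_{n,\tau}$. We write $\PP^n$ and $\E^n$ for this joint law and its expectation.

The events $\{|\tau|>\ell_n^2\}$ and $\{\Delta_n(\tau)>\ell_n\}$ each have $\PP^n$-probability at most $4\ell_ne^{-\ell_n}$. Therefore $U_n/u_n\to1$ and $H(U_n)/x_n\to1$ in probability. By regular variation, $\sigma(F(U_n))/\sigma_n\to1$ in probability.

If $u$ is large and $p=F(u)$, then $\PP_u=\PP_{u_p}$, and $\{X\ge u\}=E_p^X$ almost surely under this law. Indeed, if $u_p<u$, then $X$ almost surely omits the interval $(u_p,u)$, and by connectedness both sets are the whole plane. Since $\{Y_n\ge0\}=\sigma_n\{X\ge U_n\}$, conditioning on $\tau$ and using \ref{A1} gives
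\begin{equation}\label{eq:A1n}
\{Y_n\ge0\}\to\tilde E\ \text{ in distribution},\qquad
\lim_{r\downarrow0}\liminf_{n\to\infty}\PP^n\Bigl(\min_{B_r}Y_n\ge0\Bigr)=1 .
\end{equation}

\emph{Step 2: approximate homogeneity.} For $c\ge0$, put $c_n=q_n(e^{c/q_n}-1)$, so that $c_n\to c$. Then $Y_{n,v+c}=e^{-c/q_n}(Y_{n,v}-c_n)$. Substituting $v+c$ for $v$ in the definition of $\nu_n$ shows that, for bounded measurable $g\ge0$,
\begin{equation}\label{eq:hom}
\E^n\bigl[g\bigl(e^{-c/q_n}(Y_n-c_n)\bigr);\ Y_n(0)\ge c_n\bigr]=e^{-c+\vartheta c/\ell_n}\,\E^n[g(Y_n)]
\end{equation}
for some $\vartheta\in[-1,1]$. By translation invariance, for every $s$,
\begin{equation}\label{eq:upper}
\PP^n(Y_n(s)\ge c_n)\le\nu_n(y(s)\ge c_n)=\PP^n(Y_n(0)\ge c_n)\to e^{-c}.
\end{equation}

\emph{Step 3: a polynomial limit.} By \eqref{eq:D} and \eqref{eq:peak}, $\PP(D>2\lambda u_n)\le\bar F(u_n)/(q_n-1)$. Hence
\[
\PP^n(D>2\lambda u_n,\ |\tau|\le\ell_n^2)\le z_n^{-1}e^{\ell_n^2}\,\PP(D>2\lambda u_n)\le\frac{2e^{\ell_n^2}}{q_n-1}\to0 .
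\]
Let $P_n$ be the Taylor polynomial of $Y_n$ at the origin of degree $N=\lceil\kappa\rceil-1$. For $\|s\|\le\sigma_n$,
\[
|Y_n(s)-P_n(s)|\le(D/U_n)\,q_n\sigma_n^{-\kappa}\|s\|^\kappa .
\]
By \eqref{eq:small}, $Y_n-P_n\to0$ locally uniformly, in probability.

Let $\delta>0$. By \eqref{eq:A1n}, there is $r>0$ such that, for large $n$, $Y_n\ge0$ on $B_r$ with probability at least $1-\delta$. Choose a finite set $\Xi\subset B_r$ such that $\max_\Xi|P|$ is a norm on the polynomials of degree at most $N$. By \eqref{eq:upper}, there is $c$ such that $\PP^n(\max_\Xi Y_n>c)\le\delta$ for large $n$. Thus $\max_\Xi|P_n|\le c+1$ with probability at least $1-3\delta$ for large $n$, and the sequence $P_n$ is tight. Along a subsequence, $Y_n$ converges in distribution in $C(\R^2)$ to a random polynomial $Y$ of degree at most $N$.

\emph{Step 4: identification.} Put $T=Y(0)$ and $\Theta=Y-T$. By \eqref{eq:upper}, $T$ is standard exponential. Passing to the limit in \eqref{eq:hom} gives $\E[g(Y-c);T\ge c]=e^{-c}\E[g(Y)]$ for bounded continuous $g\ge0$. Taking $g(y)$ to be a function of $\theta_0y$ shows that $T$ and $\Theta$ are independent.

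For $t\in\R^2$, $c\ge0$ and bounded continuous $g\ge0$, translation invariance of $\nu_n$ gives
\[
\E^n[g(\theta_tY_n);\ Y_n(t)\ge c]=\E^n[g(\theta_0Y_n);\ Y_n(0)\ge c,\ Y_n(-t)\ge0].
\]
Each $Y(s)=T+\Theta(s)$ has a continuous law, so the identity also holds for $Y$. Integrating out $T$ and multiplying by $e^c$, we obtain
\[
\E\bigl[g(\theta_t\Theta)\min(e^c,e^{\Theta(t)})\bigr]=\E\bigl[g(\Theta)\min(1,e^{c+\Theta(-t)})\bigr].
\]
As $c\to\infty$, monotone convergence yields \eqref{eq:tc}, first for these $g$ and hence for all measurable $g\ge0$. By \eqref{eq:A1n} and Lemma~\ref{lem:sets}, $\tilde E$ has the law of $\{T+\Theta\ge0\}$. By Lemma~\ref{lem:poly}, $\Theta$ is admissible and this is the law of $\cE(\Theta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In (i), if $\beta>1/\kappa$, then $Q$ has even degree less than $2$. So $Q$ is constant and $\tilde E$ is degenerate. In (ii), $Q$ has even degree less than $4$. Thus $Q(s)=Q(0)+b\cdot s-\frac12s^\top As$, where $b\in V_Q$ and $A$ vanishes on $V_Q^\perp$. By admissibility, $A$ is positive definite on $V_Q$. Given $Q$, the point $S$ is $N(A^{-1}b,A^{-1})$ on $V_Q$. Hence $Q(S+s)-Q(S)=Z\cdot s-\frac12s^\top As$, where $Z=b-AS$ is $N(0,A)$.
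\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Proposition~\ref{prop:examples}(i) shows that (b) implies (a). Theorem~\ref{thm:main} with $\kappa=\lfloor1/\beta\rfloor+1$ shows that (a) implies (c). Assume (c), and let $\Pi$ be the law of $Q$. We may take $Q(0)=0$, $\int k=1$ and $\operatorname{supp}k\subset B_r$ with $r\ge1$.

\emph{A single bump.} Convolution with $k$ preserves the leading form of a polynomial. It is therefore invertible on the polynomials of degree at most $1/\beta$; call its inverse $\mathcal J$. For $M\ge3$, put
\[
\varsigma(M)=(M/\ln M)^\beta,\qquad P_{M,Q}(s)=M+Q(\varsigma(M)s),\qquad b_{M,Q}=k*(\one_{B_{2r}}\mathcal JP_{M,Q}).
\]
Call $(M,Q)$ \emph{acceptable} if $|\mathcal JP_{M,Q}-M|\le M/2$ on $B_{4r}$. For fixed $Q$, the coefficients of $Q(\varsigma(M)\,\cdot)$ are $O(M/\ln M)$. So $(M,Q)$ is acceptable for all large $M$, and $b_{M,Q}/M\to\chi:=k*\one_{B_{2r}}$ uniformly.

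Let $G=\{s:s-\operatorname{supp}k\subset B_{2r}\}$. This set is compact and convex, it contains $B_r$, and $\chi<1$ outside it. For an acceptable pair, $\mathcal JP_{M,Q}$ is positive on $B_{4r}$, and therefore
\begin{equation}\label{eq:bump}
0\le b_{M,Q}\le\tfrac32M\one_{B_{3r}},\qquad b_{M,Q}\le P_{M,Q}\ \text{ on }B_{3r},\qquad b_{M,Q}=P_{M,Q}\ \text{ on }G .
\end{equation}

\emph{The field.} Let $v(Q)\ge1$ be the Lebesgue measure of $G\cap V_Q^\perp$ in $V_Q^\perp$, with $v(Q)=1$ if $V_Q^\perp=\{0\}$. Consider the measure
\begin{equation}\label{eq:marks}
\one\{(M,Q)\text{ is acceptable}\}\,\frac{\varsigma(M)^{\dim V_Q}\,e^{-M}}{\cZ(Q)\,v(Q)}\,dM\,\Pi(dQ).
\end{equation}
For an acceptable pair, the coefficients of $Q$ are bounded by a constant times $M$. Since $Q(0)=0$, this gives $\cZ(Q)\ge cM^{-2}$ with $c>0$. So the marginal density of $M$ in \eqref{eq:marks} is $O(M^{2+2\beta}e^{-M})$, and we can normalise the measure to a probability.

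Let $(s_i)$ be a stationary point process with positive intensity whose points are more than $6r$ apart. Attach independent marks $(M_i,Q_i)$ with this law, and let $\xi$ have the non-negative density $\sum_i(\one_{B_{2r}}\mathcal JP_{M_i,Q_i})(\cdot-s_i)$. Then
\[
X=k*\xi=\sum_ib_{M_i,Q_i}(\cdot-s_i)
\]
is a sum of bumps with disjoint supports, and $X(0)$ has all moments. For fixed $s$ and $Q$, the function $M\mapsto b_{M,Q}(s)$ is real analytic. It vanishes identically if $\chi(s)=0$, and tends to infinity otherwise. So it takes each positive value at most countably often, and $\bar F$ is continuous on $(0,\infty)$.

\emph{The limit.} On the event $\{X(0)\ge u\}$, where $u>0$, let $s$ be the position of the origin relative to the centre of the bump that covers it, and let $(M,Q)$ be the mark of that bump. Substitute
\[
s=z/\varsigma(M)+y,\quad z\in V_Q,\ y\in V_Q^\perp,\qquad M=u+t-Q(z),
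\]
so that $P_{M,Q}(s)=u+t$. By Campbell's formula, the law of $(z,y,t,Q)$ restricted to this event is
\[
c'e^{-u}\,\one\{(M,Q)\text{ is acceptable},\ b_{M,Q}(s)\ge u\}\,\frac{e^{Q(z)}\,dz}{\cZ(Q)}\,\frac{dy}{v(Q)}\,e^{-t}\,dt\,\Pi(dQ),
\]
where $c'>0$ does not depend on $u$. By \eqref{eq:bump}, the indicator vanishes unless $t\ge0$ and $\|y\|\le3r$.

Fix $(z,y,t,Q)$ with $t>0$ and let $u\to\infty$. Then $s\to y$ and $M/u\to1$. The indicator tends to $1$ if $y$ is interior to $G$. It tends to $0$ if $y\notin G$, because then $b_{M,Q}(s)/u\to\chi(y)<1$. The remaining $y$ form a null subset of $V_Q^\perp$, since $G$ is convex with the origin in its interior. By dominated convergence, $\bar F(u)\sim c'e^{-u}$, so \ref{A0} holds. Moreover, under $\PP_u$, the vector $(z,y,t,Q)$ converges in total variation to $(S,y',T,Q)$, with $S,T,Q$ as in Definition~\ref{def:poly} and $y'$ interior to $G$.

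For $y$ interior to $G$, $w$ in a compact set and $u$ large, \eqref{eq:bump} gives
\[
X(w/\varsigma(u))-u=t+Q\bigl(z+w\,\varsigma(M)/\varsigma(u)\bigr)-Q(z),
\]
and $\varsigma(M)/\varsigma(u)\to1$. So $X(\cdot/\varsigma(u))-u\to T+\theta_SQ$ in distribution under $\PP_u$. Since $u_p=x_p+O(1)$, Lemma~\ref{lem:sets} gives \ref{A1} with $\sigma(p)=\varsigma(u_p)$, index $\beta$ and limit $\cE(Q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:perimeter}]
Fix a large $u=u_p$ and a direction $e\in\mathbb S^1$, and let $g(t)=X(te)-u$. By stationarity, almost surely no component of $\{g>0\}$ is a half-line. Let $\cI$ be a family of bounded components, selected by a measurable rule that commutes with shifts. Let $\cN(\cI)$ be the intensity of their left endpoints $l(I)$, and write $\cN_e$ when all bounded components are selected. Crofton's formula gives
\begin{equation}\label{eq:crofton}
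C_1^*(E_p^X)=\frac14\int_{\mathbb S^1}\cN_e\,de .
\end{equation}
Also $C_1^*(E_p^X)\ge\cN_e$ for each $e$, since a curve is at least as long as its projection counted with multiplicity. For a process $\psi\ge0$ that is jointly stationary with $g$, the mass transport principle gives
\begin{equation}\label{eq:mtp}
\E\sum_{I\in\cI:\,l(I)\in[0,1)}\int_I\psi(t)\,dt=\E\bigl[\psi(0);\ 0\in{\textstyle\bigcup}\,\cI\bigr].
\end{equation}

Since $g'$ vanishes somewhere in $I$, we have $0\le g'(l(I))\le\int_I|g''|$. A first-order expansion at each left endpoint shows that
\[
\sum_{I\in\cI:\,l(I)\in[0,1)}\frac1{g'(l(I))}\le\liminf_{\epsilon\downarrow0}\frac1\epsilon\int_0^1\one\{0<g(t)<\epsilon\}\,dt .
\]
By Fatou's lemma, the mean of this sum is at most the marginal density $h(u)\bar F(u)$. The Cauchy--Schwarz inequality and \eqref{eq:mtp} now give
\begin{equation}\label{eq:cs}
\cN(\cI)^2\le h(u)\bar F(u)\,\E\bigl[|g''(0)|;\ 0\in{\textstyle\bigcup}\,\cI\bigr].
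\end{equation}
As $|g''(0)|\le D$ and $\E_u[D]\le\lambda m(u)$, we get
\begin{equation}\label{eq:Ne}
\cN_e\le\bar F(u)\sqrt{\lambda h(u)m(u)} .
\end{equation}
With \eqref{eq:crofton}, this proves \eqref{eq:pointwise}.

Since $dx=h(u)\,du$, it remains to show that $\int^\infty du/m(u)=\infty$. Suppose not. As $m$ is non-decreasing, $u/m(u)\le2\int_{u/2}^u dv/m(v)\to0$. Hence $\int^\infty du/(m(u)-u)<\infty$. But $1/(m(u)-u)$ is the derivative of $-\ln\E[(X(0)-u)_+]$, which tends to infinity. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
We may assume that $\kappa\le3$. Limits are taken as $u\to\infty$, and $o_\PP(1)$ refers to $\PP_u$.

\emph{Preliminaries.} The functions $H$ and $h$ are regularly varying with indices $\rho$ and $\rho-1$, and $uh(u)\to\infty$. It follows that $\bar F(cu)=o(\bar F(u))$ for $c>1$, and that $\E[(X(0)-u)_+]=o(u\bar F(u))$. Thus $m(u)\sim u$, and by \eqref{eq:D} we have $\PP_u(D>2\lambda u)\to0$ and
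\begin{equation}\label{eq:ui}
\E_u[D;\mathcal B_u]=o(u)\quad\text{whenever }\PP_u(\mathcal B_u)\to0 .
\end{equation}
The density of $T_u=h(u)(X(0)-u)$ under $\PP_u$ converges to $e^{-t}$ locally uniformly on $[0,\infty)$. So $T_u^{-1/2}$ is uniformly integrable, and its mean tends to $\sqrt\pi$.

For fixed $r\in(0,1)$, stationarity gives $\PP_u(X(\pm re)\ge(1+r^2)u)\to0$. By Taylor's formula, $|e\cdot\nabla X(0)|\le(1+2\lambda)ru$ with probability tending to one. Hence $\nabla X(0)/u=o_\PP(1)$. Also $X(0)/u=1+o_\PP(1)$. Writing $A_u=-\nabla^2X(0)/u$, we obtain, for fixed $s\in B_1$,
\begin{equation}\label{eq:taylor}
\bigl|X(s)/u-1+\tfrac12s^\top A_us\bigr|\le2\lambda\|s\|^\kappa+o_\PP(1).
\end{equation}

\emph{Crossing rates.} Fix $e$, put $a_u=e^\top A_ue$, and keep the notation of the previous proof. Suppose that $0<b<b'\le\infty$ and $\epsilon>0$ satisfy $\PP_u(b+\epsilon\le a_u\le b'-\epsilon)\to1$. We claim that
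\begin{equation}\label{eq:rate}
\sqrt{\frac{\rho b}{2\pi}}\le\liminf\frac{\cN_e}{\bar F(u)\sqrt{H(u)}}\le\limsup\frac{\cN_e}{\bar F(u)\sqrt{H(u)}}\le\sqrt{\frac{\rho b'}{2\pi}} .
\end{equation}
Let $\cI$ consist of the bounded components on which $bu\le-g''\le b'u$. Choose $r\in(0,1)$ with $2\lambda r^{\kappa-2}\le\epsilon$. With probability tending to one, these bounds on $g''$ hold on $[-r,r]$, and $g(\pm r)\le g(0)+r|g'(0)|-bur^2/2<0$. So $\PP_u(0\in\bigcup\cI)\to1$.

On a component $I=(l,l')$ in $\cI$, the function $g(t)$ lies between $\frac12bu(t-l)(l'-t)$ and $\frac12b'u(t-l)(l'-t)$. The integral of $\{(t-l)(l'-t)\}^{-1/2}$ over $I$ equals $\pi$, whatever the length of $I$. So \eqref{eq:mtp} with $\psi=g^{-1/2}\one\{g>0\}$ gives
\[
\pi\sqrt{\frac2{b'u}}\,\cN(\cI)\le\bar F(u)\sqrt{h(u)}\;\E_u\bigl[T_u^{-1/2};\ 0\in{\textstyle\bigcup}\,\cI\bigr]\le\pi\sqrt{\frac2{bu}}\,\cN(\cI).
\]
The expectation tends to $\sqrt\pi$. By \eqref{eq:cs} and \eqref{eq:ui}, the other bounded components have intensity $o(\bar F(u)\sqrt{uh(u)})$. Since $uh(u)\sim\rho H(u)$, this proves \eqref{eq:rate}.

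\emph{Proof of (i).} Let $0<b<8\omega(e)/\rho$. We show that $\PP_u(a_u\le b)\to0$. Otherwise this probability is at least $2\delta>0$ along a sequence of levels. Fix a small $r$ and put $c=1-br^2/2-3\lambda r^\kappa$. By \eqref{eq:taylor}, along that sequence, eventually
\[
\PP(X(-re)\ge cu,\ X(re)\ge cu)\ge\delta\bar F(u).
\]
By stationarity, $\eta(2re)\ge\lim H(cu)/H(u)=c^\rho$. Letting $r\downarrow0$ gives $\omega(e)\le\rho b/8$, a contradiction.

We may therefore apply \eqref{eq:rate} with $b'=\infty$ and let $b\uparrow8\omega(e)/\rho$. The lower limit in \eqref{eq:rate} is thus at least $2\sqrt{\omega(e)/\pi}$. The inequality in (i) follows from \eqref{eq:crofton} and Fatou's lemma. If $\omega(e)>0$ for a single $e$, then $C_1^*\ge\cN_e$ gives a lower bound of order $x_p^{1/2}$ for $C_1^*/C_2^*$. The matching upper bound is \eqref{eq:pointwise}.

\emph{Proof of (ii).} For small $s$, the ratio $X(s)/u$ lies in $[1/2,2\lambda]$ with probability tending to one. By regular variation of $H$, it converges in probability to $\phi(s)=\alpha(s)^{1/\rho}$. Moreover $\phi(s)\le1$, because $\bar F(cu)=o(\bar F(u))$ for $c>1$. By \eqref{eq:taylor}, for every small $r$,
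\[
\bigl|e^\top A_ue-2(1-\phi(re))/r^2\bigr|\le4\lambda r^{\kappa-2}+o_\PP(1).
\]
Hence $A_u$ converges in probability to a deterministic positive semidefinite matrix $A$, and $\phi(s)=1-\frac12s^\top As+O(\|s\|^\kappa)$. This gives the expansion of $\alpha$, with $\Sigma=\rho A/2$.

If $e^\top Ae>0$, then \eqref{eq:rate} shows that $\cN_e/(\bar F(u)\sqrt{H(u)})\to\sqrt{e^\top\Sigma e/\pi}$. If $e^\top Ae=0$, then $\E_u|a_u|\to0$ by \eqref{eq:ui}, and \eqref{eq:cs} gives the same conclusion. Formula \eqref{eq:constant} follows from \eqref{eq:crofton} by dominated convergence, with the bound \eqref{eq:Ne}.

\emph{Proof of (iii).} Let $Y_u(s)=h(u)\{X(s/\sqrt{H(u)})-u\}$. The Hessian of $Y_u$ converges to $-\rho A=-2\Sigma$ locally uniformly, in probability. Hence
\[
Y_u(s)=T_u+\nabla Y_u(0)\cdot s-s^\top\Sigma s+o_\PP(1)
\]
locally uniformly. For $c\ge0$, stationarity gives $\PP_u(Y_u(s)\ge c)\le\PP_u(T_u\ge c)$. Applied at the four points $(\pm1,0)$ and $(0,\pm1)$, this shows that $\nabla Y_u(0)$ is tight. Every limit point in distribution of $Y_u$ thus has the form
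\[
Y(s)=M-(S+s)^\top\Sigma(S+s),
\]
with $Y(0)$ standard exponential. In particular, $(M,S)$ lies almost surely in the open set $\mathcal O=\{(a,z):a>z^\top\Sigma z\}$.

If $\Psi$ is a bounded continuous functional that vanishes unless $y(0)>0$ and $y(-t)>0$, then stationarity gives $\E_u[\Psi(Y_u(\cdot+t))]=\E_u[\Psi(Y_u)]$. The same holds for $Y$. So the law of $(M,S)$ is locally invariant in $\mathcal O$ under translations of $S$. The sections of $\mathcal O$ are convex, so $S$ is uniform on the ellipse $\{z:z^\top\Sigma z<M\}$ given $M$. Hence $Y(0)=MU$, with $U$ uniform on $[0,1]$ and independent of $M$. Taking moments gives $\E[M^j]=(j+1)!$, which identifies the density of $M$ as $ae^{-a}$, $a>0$. The density of $(M,S)$ is therefore proportional to $e^{-a}$ on $\mathcal O$. Equivalently, $T=Y(0)$ and $S$ are independent, and $S$ has density proportional to $e^{Q}$. The limit $Y=T+\theta_SQ$ does not depend on the subsequence, and Lemma~\ref{lem:sets} gives \ref{A1}.
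\end{proof}

\section{Detailed calculations for Section~\ref{sec:examples}}\label{sec:calc}

Suppose that $D\le\lambda\int|X(t)|\,\mu(dt)$ for a probability measure $\mu$. Jensen's inequality and stationarity give
\begin{equation}\label{eq:jensen}
\E[(D-\lambda u)_+]\le\lambda\,\E[(|X(0)|-u)_+].
\end{equation}

\textbf{Kernel averages.} There are constants $C$ and $r$ such that
\[
\|k(s+\cdot)\|_\kappa\le C\int_{B_r}k(s+t)\,dt\qquad\text{for all }s .
\]
For compactly supported $k$, take $r$ so large that $s+B_r$ contains the support whenever $s+B_1$ meets it. For $k(s)=e^{-a\|s\|^2}$, take $r=4$. When $\|s\|\ge3$, the integral is at least $\pi e^{-a(\|s\|-2)^2}$, whereas the left side is at most a polynomial in $\|s\|$ times $e^{-a(\|s\|-1)^2}$. Bounded $s$ are covered by increasing $C$. Integrating the inequality against $\xi$ gives $D\le C\int_{B_r}X(t)\,dt$. Since $X\ge0$, \eqref{eq:jensen} is \ref{A2}.
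\smallskip

\textbf{Band-limited fields.} Let $\psi$ be a real Schwartz function whose Fourier transform equals $1$ on a disc about the origin that contains the spectrum. Then $X=\psi*X$, so $D\le\int\|\psi(\cdot-t)\|_\kappa\,|X(t)|\,dt$, and the weight is integrable. Now apply \eqref{eq:jensen} and the condition on the lower tail, increasing $\lambda$ if necessary.
\smallskip

\textbf{Gaussian-type fields.} By Fernique's theorem, $\PP(\|W\|_\kappa>t)\le Ce^{-ct^2}$ for some $C,c>0$. So there is $\lambda'$ such that
\[
\PP(\|W\|_\kappa>\lambda't)\le\lambda'\,\PP(W(0)>t)\qquad\text{for all }t\ge0 .
\]
This settles $X=W$. Conditioning on $\Lambda$ and taking $t=u/\Lambda$ settles $X=\Lambda W$. For $X=\Lambda+W$ and large $u$,
\[
\PP(D>(1+2\lambda')u)\le\PP(\Lambda>u)+\lambda'\,\PP(W(0)>2u)\le(2+\lambda')\bar F(u).
\]
For a chi-squared field, $D\le C(1+\sum_j\|W_j\|_\kappa^2)$. So the tail of $D$ has an exponential upper bound, while $\bar F$ has an exponential lower bound, and $\PP(D>\lambda''u)\le\bar F(u)$ for suitable $\lambda''$ and large $u$. In each case, integration over $u$ gives \ref{A2}.

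\section{Detailed calculations for Section~\ref{sec:counter}}\label{sec:calcbis}

Let $\phi$ be a smooth non-increasing function on $[0,\infty)$, with $\phi(t)=1-t$ for $t\le1/2$ and $\phi(t)=0$ for $t\ge1$. Put $k=\phi(\gamma_K^{1/\beta})$. With $N=\lceil1/\beta\rceil-1$, the derivatives of order $N$ of $\gamma_K^{1/\beta}$ are smooth away from the origin and homogeneous of degree $1/\beta-N\in(0,1]$. They are therefore H\"older continuous with that exponent, and Proposition~\ref{prop:examples}(i) applies with $\kappa=1/\beta$.

Let $X=\sum_iM_ik(\cdot-s_i)$. Here the marks $M_i$ are independent standard exponential variables, and $(s_i)$ is an independent stationary point process with positive intensity for which the sets $s_i+K$ are disjoint. Assumption~\ref{A0} holds.

A bump with mark $M=u+t$, where $0\le t\le u$, is at least $u$ exactly on a translate of $(t/(u+t))^\beta K$. Bumps with marks above $2u$ have excursion sets that are dilates of $K$ by a factor at most one, and contribute $O(e^{-2u})$ to the area and perimeter densities. By dominated convergence, there are $c_1,c_2>0$ such that, with $u=u_p$,
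\[
C_j^*(E_p^X)\sim c_j\,u^{-j\beta}e^{-u}\int_0^\infty t^{j\beta}e^{-t}\,dt,\qquad j=1,2 .
\]
In particular $x_p\sim u_p$, and \eqref{eq:ratio} follows.

Under $\PP_u$, the mark of the bump that covers the origin is biased by the area of its excursion set. So $t$ converges in distribution to $\Gamma$, and the origin is uniform in that set. With probability tending to one, the origin lies in $s_i+K/2$ for this bump. All other bumps are then at a distance bounded below, and they leave every compact set after magnification by $x_p^\beta$. Hence \ref{A1} holds with $\tilde E=\Gamma^\beta(K-U)$.

\begin{thebibliography}{99}

\bibitem[Adler et~al.(2013)]{AST13}
R.~J. Adler, G.~Samorodnitsky and J.~E. Taylor. High level excursion set geometry for non-Gaussian infinitely divisible random fields. \emph{Annals of Probability}, 41:134--169, 2013.

\bibitem[Albin(1990)]{Albin90}
J.~M.~P. Albin. On extremal theory for stationary processes. \emph{Annals of Probability}, 18:92--128, 1990.

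\bibitem[Basrak and Segers(2009)]{BS09}
B.~Basrak and J.~Segers. Regularly varying multivariate time series. \emph{Stochastic Processes and their Applications}, 119:1055--1080, 2009.

\bibitem[Campbell et~al.(2026)]{CDO26}
R.~Campbell, E.~Di~Bernardino and T.~Opitz. Analysis of spatial extreme events via excursion set geometry. arXiv:2611.39846, 2026.

\bibitem[Cao(1999)]{Cao99}
J.~Cao. The size of the connected components of excursion sets of $\chi^2$, $t$ and $F$ fields. \emph{Advances in Applied Probability}, 31:579--595, 1999.

\bibitem[Cheng et~al.(2026)]{CHS26}
D.~Cheng, Z.~He and H.~Shi. Distributions for the extent and mass of high excursion clusters of smooth Gaussian random fields. arXiv:2612.00704, 2026.

\bibitem[Cotsakis et~al.(2024)]{CDO24}
R.~Cotsakis, E.~Di~Bernardino and T.~Opitz. On the spatial extent of extreme threshold exceedances. arXiv:2411.02399, 2024.

\bibitem[Cotsakis et~al.(2025)]{CDO25}
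R.~Cotsakis, E.~Di~Bernardino and T.~Opitz. Assessing the size of spatial extreme events using local coefficients based on excursion sets. arXiv:2310.09075, version of January 2025.

\bibitem[Dombry and Kabluchko(2017)]{DK17}
C.~Dombry and Z.~Kabluchko. Ergodic decompositions of stationary max-stable processes in terms of their spectral functions. \emph{Stochastic Processes and their Applications}, 127:1763--1784, 2017.

\bibitem[Engelke and Kabluchko(2016)]{EK16}
S.~Engelke and Z.~Kabluchko. A characterization of the normal distribution using stationary max-stable processes. \emph{Extremes}, 19:1--6, 2016.

\bibitem[Hayman(1974)]{Hayman74}
W.~K. Hayman. The local growth of power series: a survey of the Wiman--Valiron method. \emph{Canadian Mathematical Bulletin}, 17:317--358, 1974.

\bibitem[Heffernan and Tawn(2004)]{HT04}
J.~E. Heffernan and J.~A. Tawn. A conditional approach for multivariate extreme values. \emph{Journal of the Royal Statistical Society, Series B}, 66:497--546, 2004.

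\bibitem[Kac and Slepian(1959)]{KS59}
M.~Kac and D.~Slepian. Large excursions of Gaussian processes. \emph{Annals of Mathematical Statistics}, 30:1215--1228, 1959.

\bibitem[Ledford and Tawn(1996)]{LT96}
A.~W. Ledford and J.~A. Tawn. Statistics for near independence in multivariate extreme values. \emph{Biometrika}, 83:169--187, 1996.

\bibitem[Nosko(1969)]{Nosko69}
V.~P. Nosko. Local structure of Gaussian random fields in the vicinity of high-level shines. \emph{Soviet Mathematics Doklady}, 10:1481--1484, 1969.

\bibitem[Pope and Ching(1993)]{PC93}
S.~B. Pope and E.~S.~C. Ching. Stationary probability density functions: an exact result. \emph{Physics of Fluids A}, 5:1529--1531, 1993.

\bibitem[R{\o}nn-Nielsen and Jensen(2017)]{RJ17}
A.~R{\o}nn-Nielsen and E.~B.~V. Jensen. Excursion sets of infinitely divisible random fields with convolution equivalent L\'evy measure. \emph{Journal of Applied Probability}, 54:833--851, 2017.

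\bibitem[Smith(1990)]{Smith90}
R.~L. Smith. Max-stable processes and spatial extremes. Unpublished manuscript, 1990.

\bibitem[Strokorb et~al.(2026)]{Strokorb26}
K.~Strokorb et~al. Preprint on domain-scaled regular variation, 2026. Cited as described in \citet{CDO26}.

\bibitem[Wadsworth and Tawn(2022)]{WT22}
J.~L. Wadsworth and J.~A. Tawn. Higher-dimensional spatial extremes via single-site conditioning. \emph{Spatial Statistics}, 51:100677, 2022.

\end{thebibliography}

\end{document}
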